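# Complexity of Reachability in Neural Networks with a Single Non-Linear Node

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many non-linear nodes a neural network needs before its reachability problem, with Linear Programming instances as specifications, becomes hard. For ReLU, any fixed number of nodes can be handled in polynomial time. We show that a single node gives NP-hardness for every efficiently computable activation that is non-affine and of class $C^s$, $s>2$, on some interval, and NP-completeness for the sigmoid and for tanh. The difficulty grows with the smoothness. If the node may err by $\varepsilon$, the Strong Exponential Time Hypothesis excludes running times $\varepsilon^{-\theta}$ with $\theta<\frac12-\frac1s$. Conversely, for almost every $C^s$ activation, an algorithm that can evaluate it attains the exponent $\frac12-\frac1s$ on all instances. For almost every $C^2$ activation, it even solves the exact problem in polynomial time. For $k$ nodes with one of the usual smooth activations, the optimal exponent is $k/2$.

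## 1 Introduction

A basic task in the verification of neural networks is to decide whether some admissible input is mapped into a given set of outputs, both sets being described by linear inequalities. This reachability problem is NP-complete for ReLU networks [11, 19]. Wurm [23] studied its dependence on the activation function $f$. He identified it with a constraint satisfaction problem and derived NP-hardness and $\exists\mathbb R$-hardness for large families of activations. Other work relates smooth activations to Tarski's exponential function problem [10] and proves hardness for ReLU networks with one hidden layer [6] or of width four [4].

All these reductions use a growing number of non-linear nodes. For piecewise linear activations there is a good reason: with a bounded number of such nodes the problem is in P [19, Corollary 3.5]. Now the translation in [23] preserves this number. A network with $k$ nodes of activation $f$ and any number of identity nodes is a linear program with $k$ extra constraints $y=f(x)$. This suggests the question studied here: *for which activations is a single node already hard, and how hard is it?* One might expect curvature to decide the matter, and regular functions to be the easier ones. Both expectations turn out to be wrong.

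We obtain the following results. One node gives NP-hardness as soon as $f$ is non-affine, efficiently computable and of class $C^s$, $s>2$, on some interval. If $k$ nodes may each err by $\varepsilon$, then under the Strong Exponential Time Hypothesis (SETH) the exponent of $1/\varepsilon$ in the running time is at least $k(\frac12-\frac1s)$ (Theorem 1). Hence the standard piecewise linear abstraction has the optimal exponent $k/2$ for sigmoid, tanh, softplus, SiLU and GELU. For one sigmoid or tanh node, the exact problem is NP-complete (Theorem 2).

The bound $\frac12-\frac1s$ for one node is attained for every $s\ge2$. After a random perturbation of an arbitrary $C^s$ function within that class, bisection almost surely achieves it on every instance. For $s=2$ this decides the exact problem in polynomial time, given access to the values of $f$ (Theorem 3). Thus one strictly convex $C^2$ node can be easy, whereas three such nodes are always NP-hard (Proposition 2).

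The closest earlier result is due to Pardalos and Vavasis [16]: quadratic programming with one negative eigenvalue is NP-hard, see also [13]. In our terms this is one node with $f(x)=x^2$. Replacing a curved constraint locally by a parabola is a technique of Miltzow and Schmiermann [14], who use unboundedly many constraints. In our reduction that step alone would give the exponent $\frac16$. To get further, we construct small linear programs that follow the graph of $f$ to any prescribed order.

For the converse we show that no small linear program can follow a rough graph closely. The proof combines a counting argument, as used for polygons in [5], with a bound on the number of near-optimal cells, as in the optimization of Brownian paths [7]. It differs from smoothed analysis [12] in that the instance is not perturbed. The activation is drawn once, and the instances may be chosen with full knowledge of it.

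Section 2 defines the problems and recalls the standard algorithm. Section 3 treats smooth activations and Section 4 rough ones. Section 5 lists open questions. Three proofs are deferred to the Appendix.

## 2 Preliminaries and Reachability with Few Non-Linear Nodes

We use the setting of [23]. Networks are layered and feedforward, with rational weights and biases. Each computation node applies its activation to an affine combination of the previous layer. We speak of $f$-nodes and of $id$-nodes, where $id$ is the identity.

**Definition 1.** Let $f:\mathbb R\to\mathbb R$ and $k\geq1$ be fixed.

a) An instance of $\mathrm{NNReach}_k(id,f)$ consists of a network with at most $k$ $f$-nodes and any number of $id$-nodes, together with two systems of non-strict rational linear inequalities. These are the *input specification* and the *output specification*. The question is whether there is a *solution*, that is, an input satisfying the first system whose output satisfies the second.

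b) In $\mathrm{VIP}_k(id,f)$ the output inequalities are strict, and the question is whether every admissible input yields an admissible output.

c) An *$\varepsilon$-solution* is defined like a solution, except that the value of each $f$-node may be changed by at most $\varepsilon$. In $\varepsilon\text{-}\mathrm{NNReach}_k(id,f)$ a number $\varepsilon=2^{-b}\le1$ is part of the input. An algorithm must accept if there is a solution, and reject if there is no $\varepsilon$-solution.

d) The *size* $S$ of an instance is the length of its binary encoding. The notation $O^*(\cdot)$ hides factors polynomial in $S$ and $\log(1/\varepsilon)$.

The next lemma is the translation from [23], with the $f$-nodes counted.

**Lemma 1.** *Instances of $\mathrm{NNReach}_k(id,f)$ can be converted in polynomial time into systems*
$$(x,y,u)\in P,\qquad y_h=f(x_h)\quad(h=1,\dots,k),\tag{1}$$
*where $P$ is a polyhedron given by rational inequalities, and conversely. Both conversions preserve the existence of solutions and of $\varepsilon$-solutions, where the latter satisfy $|y_h-f(x_h)|\le\varepsilon$.*

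*Proof.* Given a network, introduce variables for the argument and the value of each node. Apart from the relations at the $f$-nodes, all conditions are linear. Conversely, take $(x,y,u)$ as input and $P$ as input specification. One layer computes the values $f(x_h)$ and copies the $y_h$, and the output specification equates them. ∎

### 2.1 Basics on Smoothness and Evaluation

Let $J$ be a compact interval of positive length. For an integer $s$, the class $C^s(J)$ has its usual meaning. For other $s>1$ it consists of the functions whose derivative of order $\lfloor s\rfloor$ exists and is Hölder continuous with exponent $s-\lfloor s\rfloor$. In both cases, the Taylor polynomial of degree $\lceil s\rceil-1$ has error $O(\rho^s)$ at distance $\rho$.

We call $f$ *efficiently computable* on $J$ if, for rational $x\in J$, the value $f(x)$ can be approximated within $2^{-b}$ in time polynomial in $b$ and the size of $x$. An algorithm *with access to $f$* obtains such approximations, with $O(b)$ bits, from an oracle.

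We use SETH [9] only through the following consequence: for no $\gamma<1$ can satisfiability of CNF formulas $\varphi$ with $\nu$ variables be decided in time $2^{\gamma\nu}\operatorname{poly}(|\varphi|)$. *Randomized SETH* also excludes bounded-error algorithms.

Write $\sigma(x)=1/(1+e^{-x})$. By the *usual smooth activations* we mean $\sigma$, tanh, softplus $\log(1+e^x)$, SiLU $x\sigma(x)$ and GELU $x\Phi(x)$, where $\Phi$ is the standard normal distribution function. They are analytic and efficiently computable on compact intervals. The following algorithm is standard, compare [17, 22].

**Proposition 1.** *For the usual smooth activations, $\varepsilon\text{-}\mathrm{NNReach}_k(id,f)$ can be solved in time $O^*(\varepsilon^{-k/2})$.*

*Proof.* These functions have bounded second derivatives and approach rational asymptotes exponentially fast. So $\mathbb R$ can be covered by $O^*(\varepsilon^{-1/2})$ closed intervals, on each of which we can compute a rational affine function within $\varepsilon/2$ of $f$. For every choice of $k$ intervals, replace $y_h=f(x_h)$ in (1) by two conditions: $x_h$ lies in its interval, and $y_h$ lies within $\varepsilon/2$ of the affine function. Accept if one of these linear programs is feasible. ∎

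## 3 Complexity Results for Smooth Activations

Our reduction stores $n$ truth values in the position of a point on the graph of $f$. We begin with the parabola, using the sawtooth description of the square function [24, 1]. An analogous construction for the circle is given in [2].

Let $Q_n$ be the polytope of all $(t_0,\dots,t_n)\in[0,1]^{n+1}$ with
$$t_n=\tfrac12,\qquad t_i\le 2t_{i-1},\qquad t_i\le 2-2t_{i-1}\qquad(1\le i\le n).$$
On $Q_n$ consider the affine functions
$$t=t_0,\qquad \lambda=t_0-\sum_{i=1}^n4^{-i}t_i-4^{-n-1},$$
$$z_i^0=2^{n-i}(2-2t_{i-1}-t_i),\qquad z_i^1=2^{n-i}(2t_{i-1}-t_i).$$
The functions $z_i^0$ and $z_i^1$ are non-negative on $Q_n$. Put $V=\lambda-t^2$.

**Lemma 2.** *a) Every point of $Q_n$ satisfies $V\ge4^{-n}\sum_{i=1}^n\min(z_i^0,z_i^1)^2$.*

*b) For every $w\in\{0,1\}^n$ there is a point of $Q_n$ with $V=0$ and $z_i^{w_i}\ge1$ for all $i$. The values of $t$ at these points are exactly the odd multiples of $2^{-n-1}$ in $[0,1]$.*

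*Proof.* a) Let $q(a)=a(1-a)$ and $T_i=\min(2t_{i-1},2-2t_{i-1})$. Then $4q(t_{i-1})=T_i(2-T_i)$ and $t_i\le T_i\le1$. Hence
$$4q(t_{i-1})-t_i-q(t_i)=(T_i-t_i)(2-T_i-t_i)\ge(T_i-t_i)^2.$$
Multiply by $4^{-i}$ and sum over $i$. The left side telescopes to $V$, and $T_i-t_i=2^{i-n}\min(z_i^0,z_i^1)$.

b) Starting from $t_n=\frac12$, set $t_{i-1}=t_i/2$ if $w_i=0$, and $t_{i-1}=1-t_i/2$ otherwise. Then $T_i=t_i$ for all $i$, so $V=0$. By downward induction, $t_i$ ranges over the odd multiples of $2^{i-n-1}$ in $[0,1]$ as $w$ varies. Therefore $z_i^{w_i}=2^{n-i+1}(1-t_i)\ge1$. ∎

Next we add variables for higher powers of $t$. They need not be accurate everywhere. It suffices that their error is controlled by $V$, since the quadratic term of $f$ will then outweigh it. Writing a polynomial minus its tangent in terms of squares, as the proof implicitly does, is related to Scheiderer's conic representations of plane convex sets [20].

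**Lemma 3.** *Fix $d\ge2$. In time polynomial in $n$ and $M$ one can add variables and linear constraints to $Q_n$ such that the resulting polyhedron $P_{n,M}$ has variables $m_0,\dots,m_d$ with the following properties.*

*a) Every point of $P_{n,M}$ satisfies $m_0=1$, $m_1=t$, $m_2=\lambda$ and*
$$|m_l-t^l|\le d^2\,(V+2^{-M})\qquad(0\le l\le d).$$

*b) Every point of $Q_n$ with $V=0$ extends to a point of $P_{n,M}$ with $m_l=t^l$ for all $l$.*

*Proof.* Let $t',\lambda'$ be the functions $t,\lambda$ of the polytope $Q_M$, and let
$$G=\{(\alpha,\beta,\gamma)\in\mathbb R^3:\ \alpha-2\beta t'+\gamma\lambda'\ge0\text{ on all of }Q_M\}.$$
Write $Q_M=\{v:Av\le b\}$ and $\alpha-2\beta t'+\gamma\lambda'=c_0+c^Tv$, where $c_0$ and $c$ are linear in $(\alpha,\beta,\gamma)$. By LP duality, a triple lies in $G$ iff there is a vector $\pi\ge0$ with $c=-A^T\pi$ and $c_0\ge b^T\pi$. So membership in $G$ is expressed by a linear system of size polynomial in $M$.

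We impose $m_0=1$, $m_1=t$, $m_2=\lambda$, $0\le m_l\le1$ and, for $0\le j\le d-2$,
$$(m_{j+2},m_{j+1},m_j)\in G,\qquad(m_2-m_{j+2},\ m_1-m_{j+1},\ m_0-m_j)\in G.\tag{2}$$
If $m_l=t^l$ for all $l$, both triples are non-negative multiples of $(t^2,t,1)$. By Lemma 2a), $t^2-2tt'+\lambda'\ge(t-t')^2\ge0$ on $Q_M$. This proves b).

For a), let $(\alpha,\beta,\gamma)$ be one of the triples in (2). Its entries lie in $[-1,1]$, so the function $a\mapsto\alpha-2\beta a+\gamma a^2$ is $4$-Lipschitz on $[0,1]$. By Lemma 2b) it is non-negative at the odd multiples of $2^{-M-1}$. Its value at $a=t$ is thus at least $-2^{1-M}$.

Put $D_j=m_{j+2}-2tm_{j+1}+t^2m_j$, so that $D_0=V$. The two conditions in (2) give
$$-2^{1-M}\le D_j\le V+2^{1-M}.$$
The errors $e_l=m_l-t^l$ satisfy $e_0=e_1=0$ and $e_{j+2}=2te_{j+1}-t^2e_j+D_j$. By induction,
$$e_l=\sum_{j=0}^{l-2}(l-1-j)\,t^{l-2-j}D_j .$$
Hence $|e_l|\le\binom l2(V+2^{1-M})\le d^2(V+2^{-M})$. ∎

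**Theorem 1.** *Let $s>2$, and let $f$ be non-affine, of class $C^s$ and efficiently computable on an interval $J$.*

*a) $\mathrm{NNReach}_1(id,f)$ is NP-hard and $\mathrm{VIP}_1(id,f)$ is co-NP-hard. This holds for networks with two hidden nodes, one output node and one output inequality.*

*b) Let $k\ge1$ and $0\le\theta<k(\frac12-\frac1s)$. Unless SETH fails, $\varepsilon\text{-}\mathrm{NNReach}_k(id,f)$ cannot be solved in time $O^*(\varepsilon^{-\theta})$.*

*Proof.* Decreasing $s$ slightly, we may assume that it is rational. Choose a rational $x_0$ in the interior of $J$ with $f''(x_0)\ne0$. Outgoing weights can be negated, so we may assume $f''(x_0)>0$. Put $d=\lceil s\rceil-1\ge2$ and $a_l=f^{(l)}(x_0)/l!$. For a large multiple $r$ of the denominator of $s$, to be fixed below, let
$$\rho=2^{-r},\qquad M=rs,\qquad\varepsilon=\rho^s=2^{-M}.$$

*Following the graph.* Approximate $f(x_0+\rho t)$ within $\varepsilon$ at $t=0,\frac1d,\dots,1$. Let $p(t)=\sum_{l=0}^dp_lt^l$ be the rational polynomial interpolating these approximations. At the $d+1$ fixed nodes, $p$ differs from the Taylor polynomial $\sum_{l\le d} a_l\rho^lt^l$ by $O(\varepsilon)$. Consequently
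$$p_l=a_l\rho^l+O(\varepsilon),\qquad |p(t)-f(x_0+\rho t)|=O(\varepsilon)\quad(0\le t\le1).$$
In particular $p_2=(a_2+o(1))\rho^2$ as $r\to\infty$, and $p_l=O(\rho^3)$ for $3\le l\le d$.

Consider the linear function $\Lambda=\sum_lp_lm_l$ on $P_{n,M}$. By Lemma 3a),
$$\Lambda-p(t)=p_2V+\sum_{l=3}^dp_l(m_l-t^l)\ \ge\ p_2V-O(\rho^3)(V+\varepsilon).$$
Since $V\geq0$, there are rational constants $c,C>0$, independent of $n$ and $r$, such that for all $r$ above a constant
$$f(x_0+\rho t)-\Lambda\le C\varepsilon-c\rho^2V\qquad\text{on }P_{n,M},\tag{3}$$
$$f(x_0+\rho t)-\Lambda\ge-C\varepsilon\qquad\text{whenever }m_l=t^l\text{ for all }l.\tag{4}$$

*The instance.* Let $\varphi$ be a CNF formula with $\nu$ variables, in which no clause contains a variable twice. After adding fewer than $k$ dummy variables we have $\nu=kn$. Name the variables $X_{h,i}$, with $h\le k$ and $i\le n$.

The input specification consists of $k$ copies of $P_{n,M}$ and one inequality for each clause. To the literals $X_{h,i}$ and $\neg X_{h,i}$ we attach the functions $z_i^1$ and $z_i^0$ of copy $h$, respectively. The inequality of a clause says that the functions attached to its literals sum to at least $1$. The network computes
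$$N=\sum_{h=1}^k\Big(f\big(x_0+\rho t^{(h)}\big)-\Lambda^{(h)}\Big)+kC\varepsilon ,$$
where the superscript indicates the copy. It has one hidden layer, with $k$ $f$-nodes and one $id$-node. The output specification is $N\ge0$.

*Correctness.* If $\varphi$ is satisfiable, Lemmas 2b) and 3b) turn a satisfying assignment into an admissible input. By (4), this input has $N\ge0$.

Suppose that $\varphi$ is unsatisfiable, and take any admissible input. For each variable, make the literal with the larger attached value true, breaking ties arbitrarily. Some clause is false. One of its literals has attached value at least $1/\nu$, and the value of the opposite literal is at least as large. By Lemma 2a),
$$V^{(h)}\ge4^{-n}\nu^{-2}\quad\text{for some }h.\tag{5}$$
By (3), the output is at most $k(2C+1)\varepsilon-c\rho^24^{-n}\nu^{-2}$, even if every $f$-node errs by $\varepsilon$. We now take the least permitted $r$ with
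$$\rho^{s-2}<\frac{c\,4^{-n}}{k(2C+1)\nu^2}.$$
Then the output is negative, so there is no $\varepsilon$-solution.

*Size.* We have $r=\frac{2n}{s-2}+O(\log n)$, so the construction takes polynomial time. The case $k=1$ proves a), with the output specification $N<0$ for VIP. Moreover,
$$\log_2(1/\varepsilon)=rs=\frac{\nu}{k(\frac12-\frac1s)}+O(\log\nu).$$
An algorithm as in b) would therefore decide $\varphi$ in time $2^{\gamma\nu}\operatorname{poly}(|\varphi|)$ with $\gamma=\theta/\big(k(\frac12-\frac1s)\big)<1$. ∎

For the usual smooth activations $s$ can be taken arbitrarily large. This gives:

**Corollary 1.** *Under SETH, the exponent $k/2$ in Proposition 1 is optimal for every $k$ and each of the usual smooth activations.*

Identity nodes can be traded for a second sigmoid node.

**Corollary 2.** *Reachability is NP-hard for networks that consist of the input layer and two $\sigma$-nodes, with a single output inequality.*

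*Proof.* On $J=[-2,-1]$, the function $g(u)=\log\frac{1+3e^u}{1-e^u}$ is smooth, strictly convex and efficiently computable. Theorem 1a) for $g$ produces instances asking whether $g(u)\ge v$ somewhere on a polyhedron, where $u$ and $v$ are affine functions and $u$ takes values in $J$. A direct computation shows that $g(u)\ge v$ iff $\sigma(u)+\sigma(-v)\ge\frac12$. ∎

We now turn to membership in NP. For the sigmoid this requires a bound from transcendence theory, because an edge of the specification may pass extremely close to the graph.

**Theorem 2.** *a) $\mathrm{NNReach}_1(id,\sigma)$ and $\mathrm{NNReach}_1(id,\tanh)$ are NP-complete.*

*b) If $f$ is semialgebraic over $\mathbb Q$ and not piecewise affine, then $\mathrm{NNReach}_k(id,f)$ is NP-complete for every fixed $k\ge1$.*

The proof is in Section 6.1. Part b) includes the non-affine rational polynomials, for which the unrestricted problem is $\exists\mathbb R$-complete [23].

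*Remark 1.* The hardness in Theorem 1a) depends on exponentially small margins, as Proposition 1 leads one to expect. It does not depend on a complicated input specification: further $id$-nodes can compute the left sides of all input inequalities, after which the specifications only bound individual outputs.

## 4 Complexity Results for Rough Activations

The term $\frac1s$ in Theorem 1 comes from a Taylor remainder, and it may look like a loss in the proof. We show that it is the true saving for a typical function of class $C^s$.

**Definition 2.** Let $s\ge2$ and $f_0\in C^s([0,1])$, and put $\psi(x)=\max(0,1-x^2)^{\lceil s\rceil+1}$. Let $\xi_0$ and all $\xi_{j,i}$ be independent random variables with density $\frac12e^{-|\xi|}$. The *random $C^s$ perturbation* of $f_0$ is
$$f(x)=f_0(x)+\xi_0+\sum_{j\ge1}j^{-3}2^{-sj}\sum_{i=0}^{2^j}\xi_{j,i}\,\psi(2^jx-i)\qquad(0\le x\le1),$$
extended by $f(x)=f(0)$ for $x<0$ and $f(x)=f(1)$ for $x>1$. A property holds for *almost every $C^s$ activation* if, for every $f_0$, it holds for $f$ with probability one.

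Since $\sum_j(2^j+1)e^{-j}<\infty$, the Borel–Cantelli lemma gives $\max_i|\xi_{j,i}|=O(j)$ almost surely. At most two bumps of each level are non-zero at any point. So for $m\le\lceil s\rceil$, the $m$-th derivative of level $j$ is $O(j^{-2}2^{(m-s)j})$, and the $C^s$ norm of that level is $O(j^{-2})$. Thus $f\in C^s([0,1])$ almost surely. It is also almost surely non-affine, because $f(0)-2f(\frac12)+f(1)$ depends on $\xi_{1,1}$ with a non-zero coefficient.

**Theorem 3.** *a) Let $s\ge2$. For almost every $C^s$ activation $f$, there is a deterministic algorithm with access to $f$ that solves $\varepsilon\text{-}\mathrm{NNReach}_1(id,f)$ on all instances in time*
$$O^*\big(\varepsilon^{-(\frac12-\frac1s)}\big).$$

*b) For almost every $C^2$ activation $f$, there is a deterministic algorithm with access to $f$ that decides $\mathrm{NNReach}_1(id,f)$ in polynomial time.*

The idea is as follows. Wherever a polygon comes close to the graph of $f$, it has a constant chance of crossing it by a definite amount. Many close approaches without such a crossing are exponentially unlikely, and there are only $2^S$ instances of size $S$.

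Call a system (1) with $k=1$ *bounded* if the projection $\Pi$ of $P$ to the $(x,y)$-plane is a non-empty compact subset of $[0,1]\times\mathbb R$. For such a system, a sign $\omega\in\{1,-1\}$ and a closed interval $I$, put
$$\mu(I)=\max\{\omega\,(f(x)-y):\ (x,y)\in\Pi,\ x\in I\},\qquad\mu=\mu([0,1]),$$
where $\max\emptyset=-\infty$. For $j\ge1$ and $0\le i\le2^j$ define
$$Z_{j,i}=\{x\in[0,1]:|2^jx-i|\le\tfrac12\},\qquad\eta_j=\tfrac12\,\psi(\tfrac12)\,j^{-3}2^{-sj}.$$
For each $j$, the *cells* $Z_{j,i}$ cover $[0,1]$.

**Lemma 4.** *Almost surely there is a constant $K$ such that the following holds for every bounded system, of any size $S$, and for both signs.*

*a) For all $j\geq 1$: if $\mu\le\eta_j$, then $\mu(Z_{j,i})\ge-\eta_j$ for at most $K(S+j)$ indices $i$.*

*b) $|\mu|>4^{-S}/K$.*

*Proof.* a) Fix the system, the sign, the level $j$ and a parity. Condition on all random coefficients except the $\xi_{j,i}$ with $i$ of that parity. For these indices, the variables $\zeta_i=\omega\xi_{j,i}$ are independent with density $\frac12e^{-|\zeta|}$. We ignore cells with $\mu(Z_{j,i})=-\infty$.

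On $Z_{j,i}$, the bump $\psi(2^jx-i)$ is at least $\psi(\frac12)$, and all other bumps of the same level and parity vanish. So $\mu(Z_{j,i})=g_i(\zeta_i)$ for a continuous function $g_i$ with
$$g_i(\zeta+h)\ge g_i(\zeta)+2\eta_jh\qquad(h\ge0).$$
Let $a_i$ be the unique number with $g_i(a_i)=-\eta_j$. Call $i$ *close* if $\zeta_i\ge a_i$, which is equivalent to $\mu(Z_{j,i})\ge-\eta_j$. If $\zeta_i>a_i+1$ for some $i$, then $\mu>\eta_j$.

A shift by $1$ decreases the density by a factor of at most $e$. Hence
$$\Pr(\zeta_i>a_i+1\mid\zeta_i\ge a_i)\ge1/e.$$
The $\zeta_i$ remain independent when we condition on the set of close indices. Therefore the probability that $\mu\le\eta_j$ and that at least $4(S+j)$ indices of the given parity are close is at most
$$(1-1/e)^{4(S+j)}\le4^{-S-j}.$$
There are at most $2^S$ systems of size $S$. So these bounds have a finite sum over all systems, signs, levels and parities. By Borel–Cantelli, almost surely only finitely many of the events occur. Each concerns finitely many cells, so a large enough $K\ge8$ covers them too.

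b) The number $\mu$ is the sum of $\omega\xi_0$ and a quantity independent of $\xi_0$. Thus $\Pr(\mu=0)=0$ and $\Pr(|\mu|\le4^{-S})\le4^{-S}$. Apply Borel–Cantelli again and enlarge $K$. ∎

*Proof of Theorem 3.* Fix an outcome $f\in C^s([0,1])$ for which Lemma 4 holds. Fix integers $A\ge1+\max_{[0,1]}|f''|$ and $B\ge1+\max|f|$.

*Reduction to bounded systems.* Split the system (1) into the cases $x\le0$, $0\le x\le1$ and $x\ge1$. In the two outer cases $f$ is constant. There we keep the old $x$ as an auxiliary variable and use the constant $0$ or $1$ as the argument of $f$. In all cases add $|y|\le B$, and discard empty polyhedra. The original system has a solution, or an $\varepsilon$-solution, iff one of the resulting bounded systems does.

For a bounded system, let $\mu^+$ and $\mu^-$ be the values of $\mu$ for the two signs. As $\Pi$ is connected, the range of $f(x)-y$ on $\Pi$ is $[-\mu^-,\mu^+]$. So a solution exists iff both values are at least $0$, and an $\varepsilon$-solution exists iff both are at least $-\varepsilon$. For each sign it therefore suffices to report a true statement among "$\mu<0$" and "$\mu\ge-\varepsilon$".

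*The algorithm.* Put $\delta_l=A4^{-l}$. For a closed dyadic interval $I$ of length $2^{-l}$, approximate $f$ within $4^{-l}$ at the endpoints and interpolate linearly. The result is within $\delta_l$ of $f$ on $I$. So one linear program, of size polynomial in $S+l$, gives a value $\tilde\mu(I)$ within $\delta_l$ of $\mu(I)$. If that program is infeasible, both values are $-\infty$.

Start with the list containing only $[0,1]$. In round $l=0,1,\dots$ compute $\tilde\mu(I)$ for all listed intervals, and then proceed as follows.

1. If some $\tilde\mu(I)>\delta_l$, report "$\mu\ge-\varepsilon$" and stop.
2. Delete all intervals with $\tilde\mu(I)<-\delta_l$. If none remains, report "$\mu<0$" and stop.
3. If $2\delta_l\le\varepsilon$, report "$\mu\ge-\varepsilon$" and stop. Otherwise bisect all remaining intervals.

A stop in step 1 implies $\mu>0$. Deleted intervals have $\mu(I)<0$, and remaining ones have $\mu(I)\ge-2\delta_l$. So every report is true. The algorithm stops in a round with $2^l=O(\varepsilon^{-1/2})$.

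*The number of intervals.* Suppose that round $l$ reaches step 3. All intervals listed in this round have $\mu(I)\le2\delta_l$, and those deleted earlier have $\mu(I)<0$. Hence $\mu\le2\delta_l$.

Let $j$ be the largest index with $\eta_j\ge2\delta_l$. It exists except in a constant number of initial rounds. Since $s\ge2$, we have $j<l$. From $\eta_{j+1}<2\delta_l$ we get
$$2^{-j}=O\big(l^{3/s}\,2^{-2l/s}\big).$$
Each remaining interval has $\mu(I)\ge-\eta_j$, so it meets a cell with $\mu(Z_{j,i})\ge-\eta_j$. Because $\mu\le\eta_j$, Lemma 4a) allows at most $K(S+j)$ such cells. A cell meets at most $2^{l-j}+2$ dyadic intervals of length $2^{-l}$. So the number of remaining intervals is
$$O\big((S+l)\,l^{3/s}\,2^{l(1-2/s)}\big)=O^*\big(\varepsilon^{-(\frac12-\frac1s)}\big).$$
There are $O(1+\log(1/\varepsilon))$ rounds, which proves a).

For b), run the algorithm on each bounded system with $\varepsilon$ the largest power of two below $4^{-S}/K$, where $S$ is the size of that system. By Lemma 4b), the report "$\mu\ge-\varepsilon$" now implies $\mu>0$, so the answer is exact. For $s=2$ the running time is polynomial in $S$ and $\log(1/\varepsilon)=O(S)$. ∎

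*Remark 2.* Applying Theorem 3 to the functions $mf_0$, $m=1,2,\dots$, and dividing by $m$ shows that the perturbation can be arbitrarily small in the $C^s$ norm. For example, there are activations as in b) whose second derivative lies between $1.99$ and $2.01$ on $[0,1]$, although one node computing $x^2$ on $[0,1]$ is NP-hard.

The algorithms of Theorem 3 use an oracle for $f$, whereas Theorem 1 concerns computable functions. The next statement compares both bounds in the same model. Its proof is in Section 6.2.

**Corollary 3.** *Let $s\ge2$ be rational, let $f_0\in C^s([0,1])$ be efficiently computable, and let $f$ be its random $C^s$ perturbation.*

*a) If $s=2$ and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, then almost surely $\mathrm{NNReach}_1(id,f)$ is not NP-hard.*

*b) If $s>2$ and randomized SETH holds, then almost surely no algorithm with access to $f$ improves the exponent $\frac12-\frac1s$ of Theorem 3a).*

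Finally, roughness helps only when there are very few nodes. Three nodes can use the slope of $f$ as a multiplier, regardless of how irregularly that slope varies. This use of slopes is known from the model theory of the real line, see [8, Section 2] and the references there.

**Proposition 2.** *If $f$ is non-affine and of class $C^s$ on an interval for some $s>1$, then $\mathrm{NNReach}_3(id,f)$ is NP-hard. No computability assumption on $f$ is needed.*

This is also proved in Section 6.2.

## 5 Conclusion and Further Questions

For piecewise linear activations, bounding the number of non-linear nodes makes reachability tractable. For the usual smooth activations one node is already NP-hard, and under SETH the exponent of piecewise linear abstraction cannot be improved. For one typical node of class $C^s$, the exponent is $\frac12-\frac1s$. It increases with the smoothness and vanishes exactly at $s=2$. We leave the following questions open.

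**1.)** For almost every $C^2$ activation, one node is easy and three are hard. What happens with two?

**2.)** Is there an efficiently computable activation, of class $C^2$ with $f''>0$ on an interval, for which $\mathrm{NNReach}_1(id,f)$ is in P? Our probabilistic proof gives no explicit example.

**3.)** Is $\mathrm{NNReach}_2(id,\sigma)$ in NP? It contains the problem of deciding $\sigma(\sigma(p))=q$ for rational $p$ and $q$. The same question can be asked for a single GELU node.

## 6 Appendix

### 6.1 Proof of Theorem 2

We use the following consequence of [15, Theorem 5(2)].

**Fact.** *There is an absolute constant $c$ with the following property. Let $\alpha>0$, $\alpha\ne1$, and $\beta$ lie in a real number field of degree at most two. If $H\ge2$ bounds their absolute logarithmic Weil heights, then $|\beta-\log\alpha|\ge\exp(-cH^2)$.*

Indeed, $|\log\alpha|\le2H$, so only the case $|\beta|\le3H$ needs an argument. There the cited theorem applies with $E=e$ and $\log A=3eH$.

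Suppose that $\alpha$ and $\beta$ are given in the form $a+b\sqrt m$, with rational $a,b$ and a common rational $m\geq0$. Their heights are at most linear in the input length, and logarithms can be approximated in polynomial time. So the sign of $\beta-\log\alpha$ can be computed in polynomial time, the case $\alpha=1$ being trivial. We call this a *sign test*.

*Proof of Theorem 2.* Hardness follows from Theorem 1a). For b), note that $f$ is analytic and non-affine on some compact interval. It is efficiently computable there by bisection, since existential sentences over the reals with a fixed number of variables and fixed degree are decidable in polynomial time [18].

For membership, consider a system (1). By [21, Theorem 10.2], $P$ is the sum of the convex hull of finitely many points and the cone spanned by finitely many directions, each of polynomial size. Project to the variables $(x,y)\in\mathbb R^{2k}$. By Carathéodory's theorem, a projected solution lies in a polyhedron $\Pi'$ generated by at most $2k+1$ of the projected points and $2k$ of the projected directions.

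We guess these points and directions, and check that they belong to $P$ and to its recession cone, respectively. It remains to decide in polynomial time whether $\Pi'$ contains a point with $y_h=f(x_h)$ for all $h$.

In case b), this is an existential sentence with a fixed number of variables and fixed degree, so [18] applies.

In case a) we may assume $f=\sigma$, because $\tanh x=2\sigma(2x)-1$. If $(0,\frac12)\in\Pi'$, we accept. Otherwise the graph of $\sigma$, being connected, meets $\Pi'$ iff it meets the boundary of $\Pi'$. This boundary consists of a bounded number of rational segments, rays or lines, which we can compute. We treat each of them separately.

For rational $u$ and $v\in(0,1)$, the number $\sigma(u)-v$ has the sign of $u-\log\frac v{1-v}$. For $v\notin(0,1)$ its sign is obvious. So sign tests at the endpoints settle all vertical and horizontal pieces, including single points.

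Any other piece lies on a line $y=ax+b$ with $a\ne0$. After restricting it to $0\le y\le1$, it is empty or its $x$-range is a compact rational interval $D$. The function $\phi(x)=\sigma(x)-ax-b$ has a zero in $D$ iff $\min_D\phi\le0\le\max_D\phi$. It therefore suffices to know the signs of $\phi$ at the endpoints of $D$, which we get as above, and at its critical points in $D$.

Since $\sigma'=\sigma(1-\sigma)$, the critical points are $x_\tau=\log\frac\tau{1-\tau}$, where $\tau\in(0,1)$ solves $\tau(1-\tau)=a$. There are at most two, and each $\tau$ has degree at most two. Two sign tests decide whether $x_\tau\in D$. A third gives the sign of
$$\phi(x_\tau)=a\left(\frac{\tau-b}a-\log\frac\tau{1-\tau}\right).\qquad∎$$

### 6.2 Proofs of the Remaining Results of Section 4

*Proof of Corollary 3.* We use the standard passage from random oracles to randomized algorithms, compare [3]. Generate each random coefficient as $\pm\log U$, where the sign and the binary digits of $U\in(0,1)$ are entries of an oracle of fair bits.

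Almost surely there is an integer $K'$ with $|\xi_0|\le K'$ and $|\xi_{j,i}|\le K'j$ for all $j,i$. Given $K'$, approximating $f(x)$ within $2^{-b}$ requires $O(b)$ levels and at most two coefficients per level. Each of these needs $O(b)$ digits of its $U$, since $U\ge e^{-K'j}$. So almost surely $f$ is efficiently computable relative to the bit oracle.

Suppose that the conclusion of a) fails. By Theorem 3b), SAT is then decidable in polynomial time relative to a set of bit oracles of positive measure. Suppose instead that the conclusion of b) fails. The reduction in Theorem 1 uses $f$ only through finitely many constants and through evaluations. So CNF-SAT is decidable in time $2^{\gamma\nu}\operatorname{poly}(|\varphi|)$, for some rational $\gamma<1$, relative to a set of bit oracles of positive measure.

There are only countably many oracle machines with such time bounds. In either case, one of them is therefore correct on all inputs for a set of oracles of positive measure. By Lebesgue's density theorem, we can fix finitely many oracle bits so that this set has conditional probability at least $\frac23$. Answer all other queries by coin tosses, and store the answers. This gives a bounded-error algorithm with the same time bound up to a polynomial factor, contradicting the respective hypothesis. ∎

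*Proof of Proposition 2.* We may assume $s=1+\alpha$ with rational $0<\alpha<1$. In the interior of the given interval choose a compact rational interval $J$ on which $f'$ is not constant. Choose rationals $a$ and $\Delta>0$ with $[a,a+\Delta]\subseteq f'(J)$, and a rational Hölder constant $H$ for $f'$.

Let $h=2^{-r}$, where $r$ is a large multiple of the denominator of $\alpha$, and put $\eta=Hh^\alpha$. Then
$$|f(x+hu)-f(x)-huf'(x)|\le h\eta\qquad(x\in J,\ 0\le u\le1).\tag{6}$$

Given a CNF formula with $n$ variables, take $Q_n$ together with the clause inequalities from the proof of Theorem 1. Add a variable $x\in J$ and the constraints
$$|f(x+h)-f(x)-h(a+\Delta t)|\le h\eta,$$
$$f(x+ht)-f(x)\ge h(at+\Delta\lambda)-h\eta.$$
Since $h$ is a rational constant, this is a system (1) with $k=3$.

If the formula is satisfiable, take the corresponding point from Lemma 2b), where $\lambda=t^2$, and choose $x\in J$ with $f'(x)=a+\Delta t$. Both constraints hold by (6).

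Conversely, by (6) every solution satisfies
$$f'(x)\le a+\Delta t+2\eta,\qquad tf'(x)\ge at+\Delta\lambda-2\eta.$$
Multiplying the first inequality by $t\in[0,1]$ and comparing with the second gives $\Delta V\le4\eta$. Choose $r=O(n)$ such that $4\eta<\Delta\,4^{-n}n^{-2}$. For an unsatisfiable formula, the argument for (5) gives $V\ge4^{-n}n^{-2}$, so there is no solution. Lemma 1 completes the reduction. ∎
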